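\documentclass[a4paper,10pt]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title[Universality in total variation]{Universality in total variation for real zeros of random power series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Take a power series with i.i.d.\ real coefficients that have mean zero, variance one and a finite moment of some order $p>2$. No density is assumed, so random signs are allowed. We show that it can be coupled with the Gaussian power series so that, almost surely, the two series have exactly the same zeros in $(-1,1)$, with finitely many exceptions. This follows from a power bound for the total variation distance between the two processes of real zeros near $\pm1$.
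\end{abstract}

\maketitle

\section{Introduction}
Let $\xi_0,\xi_1,\dots$ be independent identically distributed real random variables with
\begin{equation}\label{mom}
\E\,\xi_0=0,\qquad \E\,\xi_0^2=1,\qquad \E\,|\xi_0|^p<\infty\quad\text{for some }p>2.
\end{equation}
They define the random polynomials and the random power series
\[
G_n(x)=\sum_{j=0}^n\xi_jx^j,\qquad F(x)=\sum_{j=0}^\infty\xi_jx^j,
\]
the latter being almost surely analytic in the unit disc. For standard Gaussian coefficients we write $\gamma_j$, $\Gamma_n$ and $\Gamma$ instead. Let $\mu_F$ be the counting measure of the set of zeros of $F$ in $(-1,1)$.

G\"otze, Kaliada and Zaporozhets~\cite{GKZ} expressed the correlation functions of the real zeros of $G_n$ through the densities of the coefficients, when these exist. For the Gaussian series there is a closed answer: $\mu_\Gamma$ is a Pfaffian point process with intensity $1/(\pi(1-x^2))$, see~\cite{Fo,MS}. Its points accumulate at $\pm1$.

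It has long been known that near $\pm1$ the law of the coefficients matters little. This was shown for the mean number of real zeros~\cite{Kac,EO,IM}, for its fluctuations~\cite{Ma}, and for the probability of having no real zeros~\cite{DPSZ}. The results closest to ours are the local universality theorems of Tao and Vu~\cite{TV}, Do, Nguyen and Vu~\cite{DNV}, and Nguyen and Vu~\cite{NV}. They say that at distance $\varepsilon$ from $\pm1$ the correlation measures agree with the Gaussian ones up to a power of $\varepsilon$, after integration against \emph{smooth} test functions on the scale $\varepsilon$. For a different variance profile, Bleher and Di~\cite{BD} proved convergence of the correlation functions themselves, assuming regular densities.

We show that under~\eqref{mom} alone the real zeros of $F$ and $\Gamma$ near $\pm1$ can be made to \emph{coincide}, all infinitely many of them at once. Thus smooth local statistics may be replaced by arbitrary bounded measurable functions of the whole configuration near $\pm1$, even for discrete coefficients.

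The plan is to prove that slightly shaking every zero hardly changes the law of the configuration. Upgrading weak estimates to total variation by regularization is a known strategy, see e.g.~\cite{BCP}, but it normally draws on a smooth component of the underlying variables. Here there may be none. We obtain smoothness by exchanging coefficients in pairs and applying the argument of Erd\H{o}s~\cite{Er} and Kahane~\cite{Ka} from the theory of Bernoulli convolutions. Solomyak~\cite{So} extended that argument to any fixed dimension; we need it in unbounded dimension (Lemma~\ref{EK}). Linearization of a zero in the late coefficients, which we also use, underlies the local pictures of Littlewood roots in~\cite{MY} as well.

\section{Main result}
For random elements $X,X'$ put $\dtv(X,X')=\sup_B|\P(X\in B)-\P(X'\in B)|$. Spaces of locally finite measures carry the vague topology and its Borel $\sigma$-algebra. Write
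\[
I_\varepsilon=\{x\in\R:\ 0<1-|x|\le\varepsilon\},\qquad 0<\varepsilon<1.
\]

\begin{theorem}\label{TVthm}
Assume~\eqref{mom}. There are $\alpha>0$, depending only on $p$, and $C$, depending on $p$ and the law of $\xi_0$, such that
\[
\dtv\big(\mu_F|_{I_\varepsilon},\,\mu_\Gamma|_{I_\varepsilon}\big)\le C\varepsilon^\alpha,\qquad 0<\varepsilon<1.
\]
\end{theorem}

This leads to the exact form of universality announced above.

\begin{theorem}\label{coup}
Assume~\eqref{mom}. The series $F$ and $\Gamma$ can be defined on one probability space so that
\[
\P\big(\mu_F|_{I_\varepsilon}\ne\mu_\Gamma|_{I_\varepsilon}\big)\le C\varepsilon^\alpha\quad\text{for all }0<\varepsilon<1.
\]
In particular, almost surely $F$ and $\Gamma$ have the same zeros in $(-1,1)$, with finitely many exceptions.
\end{theorem}

\begin{corollary}\label{tail}
Assume~\eqref{mom}. A measurable property of a configuration that is unaffected by adding or removing finitely many points has the same probability for $\mu_F$ as for $\mu_\Gamma$.
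\end{corollary}

The exceptions cannot be avoided in general: $\sum\pm x^j$ has no zeros in $(-\frac12,\frac12)$, while $\Gamma$ has some with positive probability. The mean must vanish, because otherwise $(1-x)F(x)\to\E\,\xi_0\neq0$ as $x\to1$. We have not optimized $\alpha$, and we do not know whether finite variance suffices for an exact coupling.

\section{Correlation functions}
For a Borel set $B\subset(-1,1)^k$, let $M_k(B)$ be the expected number of $k$-tuples of distinct zeros of $F$ that lie in $B$. In the Gaussian case $M_k$ has a density $\rho_k$, which is the Pfaffian computed in~\cite{Fo,MS}. The same formula holds asymptotically in general, with no regularity required of $B$.

\begin{corollary}\label{corr}
Assume~\eqref{mom}. For $0<\varepsilon'<\varepsilon\le\frac12$ and every Borel set $B\subset(I_\varepsilon\setminus I_{\varepsilon'})^k$,
\[
\Big|M_k(B)-\int_B\rho_k(\bx)\,d\bx\Big|\le C_k\,\varepsilon^{\alpha/2}\log^{2k}\frac1{\varepsilon'},
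\]
where $C_k$ depends on $k$, $p$ and the law of $\xi_0$.
\end{corollary}

\section{Integer coefficients and finite degree}
Since $\mu_\Gamma$ has correlation functions, its $k$-tuples of distinct points almost surely avoid any given Lebesgue null set. So Theorem~\ref{coup} has arithmetic consequences. For example, for almost every choice of signs, all but finitely many real zeros of $\sum\pm x^j$ are normal to every base and algebraically independent over $\mathbb{Q}$.

On the other hand, for integer coefficients the zeros of $G_n$ are algebraic, so they cannot equal those of $\Gamma_n$. They can still be matched with exponential accuracy.

\begin{corollary}\label{poly}
Assume~\eqref{mom}. In the coupling of Theorem~\ref{coup}, with probability at least $1-C\varepsilon^\alpha$ the following holds for all $n\ge1/\varepsilon$. If one of $G_n,\Gamma_n$ has a real zero $x$ with $n^{-1}\log^2n\le1-|x|\le\varepsilon$, then the other has a real zero within distance $|x|^{n/2}$ of $x$.
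\end{corollary}

\section{Proof of Theorem~\ref{TVthm}}
We may assume $p\le3$. Put
\[
\delta=\frac1{200}\Big(\frac12-\frac1p\Big)\le\frac1{1200},\qquad\alpha=\frac\delta2.
\]
Positive constants $C,c$ may depend on $p$ and the law of $\xi_0$. Throughout, $S$ is an integer exceeding a sufficiently large constant of this kind. We use the notation
\[
x=\tanh\frac s2,\qquad \omega=e^{-|\re s|},\qquad f(s)=\frac{F(x)}{\cosh(s/2)},\qquad g(s)=\frac{\Gamma(x)}{\cosh(s/2)}.
\]
The functions $f,g$ are analytic for $|\im s|<\pi/2$. The process $g$ is stationary, since $\E\,g(s)g(s')=1/\cosh\frac{s-s'}2$. On the set $\Pi=\{|\re s|>S-2,\ |\im s|<1\}$ we have
\begin{equation}\label{basic}
|x|\le e^{-\omega},\qquad|1-x^2|\le C\omega,\qquad|\cosh(s/2)|\asymp\omega^{-1/2},
\end{equation}
and $2\omega\le-\log|x|\le\frac73\omega$ for real $s\in\Pi$. The intervals $\pm[m,m+1]$ with integer $m\ge S$ are called \emph{cells}. Let $Z(\phi)$ be the configuration of real zeros of $\phi$ with $|s|\ge S$. It suffices to prove that
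\begin{equation}\label{goal}
\dtv(Z(f),Z(g))\le Ce^{-\alpha S}.
\end{equation}

\subsection{Regular functions}
In this subsection all functions are analytic in $\Pi$ and real on the real axis. Let $\cA$ be the set of $\phi$ such that
\begin{itemize}
\item[(a)] $|\phi(s)|\le|\re s|$ on $\Pi$;
\item[(b)] $|\phi(s)|+|\phi'(s)|\ge\omega^\delta$ for real $|s|\ge S$, and $|\phi(s)|\ge\omega^\delta$ for integer $|s|\ge S$;
\item[(c)] $\phi$ has at most $m^{2/3}$ zeros in each of the cells $\pm[m,m+1]$.
\end{itemize}
Distances are measured in the norm $\|\phi\|_*=\sup_\Pi\omega^{-2\delta}|\phi|$. Call $\phi$ \emph{regular} if $\dist(\phi,\cA)<1$, and put
\[
w(\phi)=\max\{0,\,1-2\dist(\phi,\cA)\}.
\]
The weight $w$ is measurable, because $\cA$ is compact for locally uniform convergence.

By Cauchy's estimates, a regular function satisfies (a) with an extra factor $2$ and (b) with an extra factor $\frac12$. It also satisfies $|\phi'|+|\phi''|\le C|s|$ on the cells. Suppose that $\phi+\theta\psi$ is regular for all $\theta\in[0,1]$. Then its zeros in the cells are simple and never integers. Hence they move inside their cells along smooth paths $s(\theta)$, and
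\begin{equation}\label{speed}
|\dot s|\le2\omega^{-\delta}|\psi(s)|.
\end{equation}
In particular, regular functions satisfy (c).

\begin{lemma}\label{gauss}
We have $\P(g\notin\cA)\le Ce^{-\alpha S}$.
\end{lemma}
\begin{proof}
We estimate the probability of failure near $\pm m$ and sum over $m$. The supremum of $|g|$ over a fixed compact set has Gaussian tails. By stationarity, (a) fails near $\pm m$ with probability at most $Ce^{-cm^2}$.

Let $v=e^{-\delta m}$. If (a) holds and $|g|+|g'|<v$ somewhere in a cell $\pm[m,m+1]$, then $|g|+|g'|\le Cv$ at some point of a grid of step $v/m$. The vector $(g(s),g'(s))$ has a bounded density, so this has probability at most $Cmv$. Also $\P(|g(\pm m)|<v)\le v$.

For (c), suppose that $g$ has $k$ zeros in $[-\frac12,\frac12]$. Then $\Gamma$ has $k$ zeros in $[-\frac14,\frac14]$. Outside an event of probability $Ce^{-ck^2}$ we have $|\Gamma|\le k$ on $|z|=0.9$. Dividing out the zeros gives $|\Gamma|\le k\,(0.5/0.65)^k$ on $|z|=\frac14$. For large $k$ this forces $|\gamma_j|\le0.8^k$ for all $j\le k/100$, which has probability at most $e^{-ck^2}$. Take $k=\lceil m^{2/3}\rceil$.
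\end{proof}

The next lemma is a standard strong approximation; compare~\cite{DPSZ}.

\begin{lemma}\label{skor}
There is a coupling in which $|f-g|\le\omega^{100\delta}$ on $\Pi$ with probability at least $1-Ce^{-\delta S}$.
\end{lemma}
\begin{proof}
By Skorokhod's embedding~\cite[Appendix I]{HH}, the partial sums of $\xi_0,\xi_2,\dots$ can be written as $W(T_n)$. Here $W$ is a Brownian motion, and the stopping times $T_n$ have i.i.d.\ increments with mean one and a finite moment of order $p/2$. By the von Bahr--Esseen inequality,
\[
\E\,(W(T_n)-W(n))^2=\E\,|T_n-n|\le Cn^{2/p}.
\]
Let $\gamma_0,\gamma_2,\dots$ be the increments of $W$ over unit intervals. Treat the odd indices in the same way, independently. Summation by parts gives
\[
F(x)-\Gamma(x)=(1-x^2)\sum_jR_jx^j,\qquad \E\,|R_j|\le C(j+1)^{1/p}.
\]
By~\eqref{basic}, the supremum of $|f-g|$ over $\Pi\cap\{m\le|\re s|\le m+1\}$ has mean at most $Ce^{-(1/2-1/p)m}=Ce^{-200\delta m}$. Apply Markov's inequality and sum over $m$.
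\end{proof}

Together, the two lemmas give
\begin{equation}\label{Ew}
\E\,w(f)\ge1-Ce^{-\alpha S}.
\end{equation}

\subsection{Shaking the zeros}
For real $n\ge0$ put $\eta_n(s)=\omega^{60\delta}|x|^n$. Let $Z_n(\phi)$ be obtained by moving each point $s_i$ of $Z(\phi)$ to $s_i+\eta_n(s_i)U_i$. The variables $U_i$ are uniform on $[-1,1]$ and independent of each other and of everything else. We compare such configurations by summing over their points the elementary bound
\begin{equation}\label{unif}
\dtv(s+\eta U,\,s'+\eta'U)\le\frac{|s-s'|}{\eta}+\Big|\log\frac{\eta'}\eta\Big|.
\end{equation}

The main step is the following proposition, proved in Section~\ref{sec-step}.

\begin{proposition}\label{step}
Let $N\ge e^S/2$ be an integer and let $n,n'\in[\frac54N,\frac74N]$. For every measurable $\Phi$ with values in $[0,1]$,
\[
\big|\E\,w(f)\Phi(Z_n(f))-\E\,w(f)\Phi(Z_{n'}(f))\big|\le CN^{-\delta}.
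\]
\end{proposition}

Apply it to consecutive terms of the sequence $n_j=(6/5)^je^S$, with $N=\lfloor4n_j/5\rfloor$. The laws of $Z_{n_j}(f)$, weighted by $w(f)$, then form a Cauchy sequence in total variation, whose limit is within $Ce^{-\delta S}$ of its first term. Since $Z_n(f)\to Z(f)$ vaguely, this limit is the weighted law of $Z(f)$. By~\eqref{Ew},
\[
\dtv(Z(f),Z_{n_0}(f))\le Ce^{-\alpha S}.
\]
The same holds for $g$, because the Gaussian law satisfies~\eqref{mom}.

It remains to compare $Z_{n_0}(f)$ and $Z_{n_0}(g)$. On the cells, $\eta_{n_0}\asymp\omega^{60\delta}$ and $|(\log\eta_{n_0})'|\le C$. Suppose that $g\in\cA$ and $|f-g|\le\omega^{100\delta}$ on $\Pi$. By~\eqref{speed}, the zeros of $f$ and $g$ are paired off with displacements at most $C\omega^{99\delta}$. Given $f$ and $g$, \eqref{unif} then bounds the distance between the shaken configurations by $C\sum_{m\ge S}m^{2/3}e^{-39\delta m}$. With Lemmas~\ref{gauss} and~\ref{skor}, this proves~\eqref{goal}.

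\section{Proof of Proposition~\ref{step}}\label{sec-step}
Fix $M\ge1$ such that $p_0=\P(1/M\le|\xi_0-\xi_1|/2\le M)>0$.

\begin{lemma}\label{ball}
There is $c_0>0$ such that for $\frac12\le|x|<1$, $r\in\{0,1,2\}$, $a\in\R$ and $v>0$,
\[
\P\Big(\Big|\sum_{j\equiv r\ (\mathrm{mod}\ 3)}\xi_jx^j-a\Big|\le v\Big)\le Cv^{c_0}.
\]
\end{lemma}
\begin{proof}
Take the least $q$ for which $z=x^{3q}$ satisfies $|z|\le1/(4M^2)$; then $|z|\ge1/(32M^2)$. After conditioning on the other coefficients, it is enough to consider $\sum_n\xi_nz^n$.

Let $\xi_n'$ be independent copies of $\xi_n$, and call $n$ free if $1/M\le|\xi_n-\xi_n'|/2\le M$. Condition on all the unordered pairs $\{\xi_n,\xi_n'\}$ and on every $\xi_n$ except those with free $n<l$. The remaining binary choices are fair and independent. Different choices give sums at least $|z|^l/M$ apart. So an interval shorter than $|z|^l/M$ has probability at most $(1-p_0/2)^l$.
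\end{proof}

Call a tuple of real numbers $\by=(y_1,\dots,y_k)$, with $|y_j|=e^{-\beta_j}$, \emph{admissible} if
\begin{itemize}
\item[(A1)] $N^{-2}\le\beta_j\le7e^{-S}$ for all $j$;
\item[(A2)] for every integer $m\geq 1$, at most $m^{3/4}$ of the $\beta_j$ lie in $(e^{-m-1},e^{-m}]$;
\item[(A3)] $\prod_{j\ne i}\big|\frac{y_i-y_j}{1-y_iy_j}\big|\ge N^{-3\delta}$ for all $i$.
\end{itemize}
These conditions imply $k\le\log^2N$ and $|y_i-y_j|\ge N^{-3}$ for $i\neq j$. Put
\[
\tau_i=N^{4\delta}\beta_i^{1/2}e^{\beta_iN/30}.
\]
The following statement about linear sums is proved in Section~\ref{sec-lin}.

\begin{proposition}\label{lin}
Let $N\ge e^S/2$, and let $d_0,d_1,\dots$ be independent copies of $|\xi_0-\xi_1|/2$. There are deterministic sets $E_\Lambda$, indexed by integers $\Lambda\ge N^{\delta/2}$, each a union of at most $e^{c_0\Lambda/10}$ intervals of length $e^{-\Lambda/4}$, with the following property. With probability at least $1-C/N$, the sequence $(d_m)$ is such that for all admissible $\by$ with no coordinate in $E=\bigcup_\Lambda E_\Lambda$,
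\[
\dtv(Y,Y+ve_i)\le C\tau_i|v|+N^{-1},\qquad v\in\R,\quad i=1,\dots,k.
\]
Here $Y=(\sum_m\sigma_md_my_j^m)_{j\le k}$ with $(d_m)$ fixed and independent fair signs $\sigma_m$, and $e_i$ is the $i$-th coordinate vector.
\end{proposition}

\subsection{Exchanging coefficients}
Let $h$ be the power of two with $\frac12N^{1-40\delta}<h\le N^{1-40\delta}$. Pair $\xi_{N+3m}$ with $\xi_{N+3m+h}$ for all $m\ge0$. Since $3\nmid h$, the pairs are disjoint, and the residue class $N+2h$ modulo $3$ is untouched. Let $F_0$ be the series in which both members of each pair are replaced by their average. Then
\[
F(x)=F_0(x)+x^N(1-x^h)D(x^3),\qquad D(y)=\sum_{m\ge0}\frac{\xi_{N+3m}-\xi_{N+3m+h}}2\,y^m .
\]
Write $f=f_0+f_1$ accordingly. Let $\mathcal G$ be generated by the unordered pairs and the unpaired coefficients. Then $f_0$ is $\mathcal G$-measurable. Given $\mathcal G$, the coefficients of $D$ are $\sigma_md_m$, with fixed $d_m\ge0$ and independent fair signs $\sigma_m$.

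Put $\Xi=(N+\omega^{-1})^\delta$, and let $\mathcal E$ be the event that $|D(x^3)/\cosh(s/2)|\le\Xi$ on $\Pi$. The function on the left has bounded second moment on a fixed neighbourhood of $\Pi$. By subharmonicity and Chebyshev's inequality on pieces of unit length, $\P(\mathcal E^c)\le CN^{-\delta}$. As $h$ is even, \eqref{basic} gives $|1-x^h|\le Ch\omega$. Hence on $\mathcal E$
\[
\|f_1\|_*\le CN^{-40\delta}\sup_\Pi\Xi^3N\omega e^{-N\omega}\le N^{-\delta}.
\]
Therefore, for $n\in[\frac54N,\frac74N]$,
\begin{equation}\label{w0}
\E\,w(f)\Phi(Z_n(f))=\E\,w(f_0)\Phi(Z_n(f))+O(N^{-\delta}).
\end{equation}

\subsection{Linearization}
Suppose that $w(f_0)>0$. Let $s_i$ be the points of $Z(f_0)$. A subscript $i$ will denote the value of a function at $s_i$, and we put $v_i=N\omega_i$. By (c), a cell contains at most $C\Xi$ of the $s_i$. Summing over the cells, we get
\begin{equation}\label{sum}
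\sum_i\Xi_i^6(1+v_i)^2v_ie^{-v_i/2}\le CN^{7\delta}.
\end{equation}
Define
\begin{equation}\label{tilde}
\tilde s_i=s_i-\frac{f_1(s_i)}{f_0'(s_i)}=s_i-\frac{x_i^N(1-x_i^h)}{f_0'(s_i)\cosh(s_i/2)}\,D(x_i^3).
\end{equation}
On the cells, the function $A=|x|^N(1-x^h)$ satisfies
\[
A\le CN^{-40\delta}N\omega|x|^N,\qquad|(\log A)'|+|(\log\eta_n)'|\le C(1+N\omega).
\]

Now suppose also that $\mathcal E$ holds. Then $|f_1|\le\Xi A$ and $|f_1'|\le C(1+N\omega)\Xi A$ on the cells. All the functions $f_0+\theta f_1$, $0\le\theta\le1$, are regular, so each $s_i$ is joined by a path to a zero $s_i^*$ of $f$. This is a bijection onto $Z(f)$.

On the whole cell of $s_i$ we have $A\le CN^{-40\delta}v_ie^{-v_i/2}$. By~\eqref{speed}, the path therefore has length at most $1/(1+v_i)$, and so $A\asymp A_i$ along it. A second use of~\eqref{speed} gives
\[
|s_i^*-s_i|\le C\Xi_i^2A_i.
\]
Expand the equation $f_0(s_i^*)+f_1(s_i^*)=0$ around $s_i$, using $|f_0''|\le C\Xi_i$ and $|f_0'(s_i)|\ge c/\Xi_i$. This yields
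\[
|s_i^*-\tilde s_i|\le C\Xi_i^6(1+v_i)A_i^2.
\]

Let $\tilde Z_n$ consist of the points
\[
\begin{cases}
\tilde s_i+\eta_n(s_i)U_i&\text{if }v_i>N^{-10\delta},\\
\tilde s_i+\eta_0(s_i)U_i&\text{if }N^{-1}\le v_i\le N^{-10\delta},\\
s_i+\eta_0(s_i)U_i&\text{if }v_i<N^{-1}.
\end{cases}
\]
This definition makes sense whether or not $\mathcal E$ holds. On $\mathcal E$, we compare $Z_n(f)$ with $\tilde Z_n$ by~\eqref{unif}, conditionally on all the coefficients. There are four contributions. By~\eqref{sum} and $2N-n\ge N/4$, the first two are
\begin{align*}
\sum_i\Big|\log\frac{\eta_n(s_i^*)}{\eta_n(s_i)}\Big|&\le C\sum_i(1+v_i)\Xi_i^2A_i\le CN^{-33\delta},\\
\sum_i\frac{|s_i^*-\tilde s_i|}{\eta_n(s_i)}&\le CN^{-20\delta}\sum_i\Xi_i^6(1+v_i)v_i^{2-60\delta}e^{-v_i/2}\le CN^{-13\delta}.
\end{align*}
By (c), the other two are
\begin{align*}
\sum_{v_i\le N^{-10\delta}}\Big|\log\frac{\eta_n(s_i)}{\eta_0(s_i)}\Big|&\le C\sum_{v_i\le N^{-10\delta}}v_i\le CN^{-10\delta}\log N,\\
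\sum_{v_i<1/N}\frac{|\tilde s_i-s_i|}{\eta_0(s_i)}&\le CN\sum_{\omega_i<N^{-2}}\Xi_i^2\omega_i^{1-60\delta}\le CN^{-1/2}.
\end{align*}
Together with~\eqref{w0}, this shows that
\begin{equation}\label{w1}
\E\,w(f)\Phi(Z_n(f))=\E\,w(f_0)\Phi(\tilde Z_n)+O(N^{-\delta}).
\end{equation}

\subsection{Removing the noise}
We keep the assumption $w(f_0)>0$ and drop $\mathcal E$. Consider the numbers $y_i=x_i^3$ with $v_i\ge1/N$, that is, with $|s_i|\le2\log N$. We claim that they form an admissible tuple.

Conditions (A1) and (A2) follow from $6\omega_i\le\beta_i\le7\omega_i$ and (c). For (A3), write $x^3=\tanh(\chi(s)/2)$. The function $\chi$ is odd. On the cells it satisfies $|\chi(s)|\ge|s|/2$ and $\chi'=3x^2/(1+x^2+x^4)\ge\frac12$. Hence
\[
\Big|\frac{y_i-y_j}{1-y_iy_j}\Big|=\tanh\frac{|\chi(s_i)-\chi(s_j)|}2\ge\tanh\frac{|s_i-s_j|}4.
\]
By (c), the factors with $|s_i-s_j|>\frac12$ have product at least $\exp(-C|s_i|^{2/3})$. There are $l\le C|s_i|^{2/3}$ other factors. Divide $f_0$ by $s-s_i$ and by the corresponding $s-s_j$, and apply the maximum principle in $|s-s_i|<1$. For these $l$ indices we get
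\[
\prod_j|s_i-s_j|\ge\frac{c\,|f_0'(s_i)|}{2^l|s_i|}.
\]
So the full product is at least $\exp(-\delta|s_i|-C|s_i|^{2/3})\ge N^{-3\delta}$, as claimed.

Next we check that the $y_i$ are unlikely to lie in $E$. Let $J=\{\frac12\le|x|\le e^{-1/N^2}\}$. By Markov's inequality, $|F_0'|\le N^5$ on $J$ with probability at least $1-C/N$. For each interval of $E_\Lambda$, fix a point $x'\in J$ whose cube lies in that interval, if there is one. If the interval contains some $y_i$, then
\[
|F_0(x')|\le CN^5e^{-\Lambda/4}\le e^{-\Lambda/5}.
\]
Lemma~\ref{ball}, applied to the untouched residue class, bounds the probability of this by $Ce^{-c_0\Lambda/5}$. Summing over the intervals and over $\Lambda\ge N^{\delta/2}$ gives at most $1/N$.

Thus, outside a $\mathcal G$-measurable event of probability $C/N$, Proposition~\ref{lin} applies conditionally on $\mathcal G$ to $Y=(D(y_i))_i$. By~\eqref{tilde}, adding $\eta_n(s_i)U_i$ to $\tilde s_i$ amounts to shifting $Y_i$ by at most $C\Xi_i\omega_i^{-1/2}\eta_n(s_i)/A_i$. If $v_i>N^{-10\delta}$, then
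\[
\frac1{1-x_i^h}\le CN^{50\delta},\qquad\Xi_i\le2N^{2\delta},\qquad\tau_i\le CN^{4\delta}\omega_i^{1/2}|x_i|^{-N/10}.
\]
Since $n\ge5N/4$, the product of $\tau_i$ and this shift is at most
\[
CN^{56\delta}\omega_i^{60\delta}e^{-3N\omega_i/10}\le CN^{-4\delta}.
\]
There are at most $\log^2N$ such indices. Conditioning on the $U_i$, we can therefore delete the noise from the first group of points of $\tilde Z_n$ at a cost $O(N^{-\delta})$ in total variation. The resulting configuration does not depend on $n$. In view of~\eqref{w1}, Proposition~\ref{step} is proved.

\section{Proof of Proposition~\ref{lin}}\label{sec-lin}
For $\bt\in\R^k$ put
\[
u_m=\sum_{j=1}^kt_jy_j^m,\qquad T(\bt)=N^\delta+\sum_{j=1}^k\log^+|t_j|.
\]
The characteristic function of $Y$ at $\bt$ is $\prod_m\cos(d_mu_m)$. Let $\|\cdot\|$ denote the distance to the nearest integer.

\begin{lemma}\label{net}
The sequences $(u_m)_{m\ge0}$ with $k\le\log^2N$, $|y_j|\le e^{-1/N^2}$ and $\sum_j\log^+|t_j|\le T$ can be divided into $\exp(2T+C\log^3(N+T))$ or fewer classes of $\ell^1$-diameter at most $1/N$.
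\end{lemma}
\begin{proof}
Specify $k$ and the integers $T_j=\lceil\log^+|t_j|\rceil$. Then specify $t_j$ to accuracy $N^{-6}$ and $y_j$ to accuracy $e^{-T_j}N^{-8}$. The diameter bound follows from $\sum_m|y_j|^m\le2N^2$ and $\sum_mm|y_j|^{m-1}\le4N^4$.
\end{proof}

\begin{lemma}\label{EK}
There are sets $E_\Lambda$, of the size stated in Proposition~\ref{lin}, such that
\[
\sum_{m\ge0}\|u_m\|^2\ge S\,T(\bt)
\]
whenever $\by$ is admissible, has no coordinate in $E$, and $|t_i|\ge\tau_i$ for some $i$.
\end{lemma}
\begin{proof}
Let $\kappa=\delta/4$ and $L=\max_j\beta_j^{-\kappa}\log^+|t_j|$. Conditions (A1) and (A2) give $\sum_j\beta_j^\kappa\le1$, so $T(\bt)\le N^\delta+L$.

\smallskip\noindent\emph{Case 1: $L\le N^\delta$.}
Now all $|t_j|\le e^{N^\delta}$, so $|t_i|\ge\tau_i$ implies $\beta_i<N^{-1/2}$. Let $m_0=\lfloor N/30\rfloor$, and let $\bar u_m$ be the sum of those terms of $u_m$ that have $\beta_j<N^{-1/2}$. Then $\sum_{m\ge m_0}|u_m-\bar u_m|\le1$. Below, $j$ runs over the retained indices only.

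For a function $B(z)=\sum b_lz^l$ with $\sum|b_l|^2=1$ we have
\begin{equation}\label{pair}
\sum_{l\ge0}b_l\bar u_{m+l}=\sum_jt_jy_j^mB(y_j).
\end{equation}
First take for $B$ the Blaschke product with zeros $y_j$, $j\ne i$, multiplied by $\sqrt{1-y_i^2}/(1-y_iz)$. The Cauchy--Schwarz inequality and (A3) give
\[
\sum_{m\ge m_0}\bar u_m^2\ge\frac{t_i^2y_i^{2m_0}N^{-6\delta}}{1-y_i^2}\ge\frac12N^{2\delta}.
\]
If $|\bar u_m|\le\frac12$ for all $m\ge m_0$, this is a lower bound for $\sum_{m\ge m_0}\|\bar u_m\|^2$. Otherwise let $m_1\ge m_0$ be the last index with $|\bar u_{m_1}|>\frac12$, and take for $B$ the Blaschke product with all the zeros $y_j$. The right side of~\eqref{pair} vanishes, and $|b_0|=\exp(-\sum_j\beta_j)$. Hence
\[
\sum_{m>m_1}\|\bar u_m\|^2=\sum_{m>m_1}\bar u_m^2\ge\frac{\bar u_{m_1}^2}{|b_0|^{-2}-1}\ge\frac{N^{1/2}}{12k}\ge N^{2\delta}.
\]
Either way, $\sum\|u_m\|^2\ge\frac12N^{2\delta}-1\ge2SN^\delta\ge S\,T(\bt)$.

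\smallskip\noindent\emph{Case 2: $L>N^\delta$.}
Now let $i$ be an index at which $L$ is attained, and put $\Lambda=\lceil\log|t_i|\rceil$. By (A1), $\Lambda\ge L\beta_i^\kappa\ge N^{\delta/2}$. Call $(\by,\bt,i)$ \emph{exceptional} if $\by$ is admissible and the required inequality fails. In that case
\[
\sum_m\|u_m\|^2<2SL\le\beta_i^{-1/2}\Lambda.
\]
We shall cover, for each $\Lambda$, the numbers $y_i$ of all exceptional triples by a set $E_\Lambda$. Below, $o(\Lambda)$ is uniform and refers to $S\to\infty$. Note that $\log^3N=o(\Lambda)$.

Define the integer $a$ by $e^{-a-1}<\beta_i\le e^{-a}$, so that $S-3\le a\le2\log N$. Let $q$ be the least odd integer with $q\ge e^a$; then $\frac13\le q\beta_i\le2$. For some $0\le r<q$, the sequence
\[
u_{r+qn}=\sum_jb_jz_j^n,\qquad b_j=t_jy_j^r,\quad z_j=y_j^q,
\]
satisfies $\sum_n\|u_{r+qn}\|^2\le2q^{-1/2}\Lambda$. Call $n$ \emph{bad} if $\|u_{r+qn}\|>q^{-1/8}$. There are at most $2q^{-1/4}\Lambda$ bad indices.

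Put $\varrho_j=\beta_j/\beta_i$, $R=a^{1/\kappa}$, $n_0=\lceil\Lambda/8\rceil$ and $n_1=\lceil100R\Lambda\rceil$. By the choice of $i$,
\[
|b_jz_j^n|\le\exp(\Lambda\varrho_j^\kappa-n\varrho_j/3),\qquad|b_iz_i^{n_0}|\ge e^{\Lambda/2}.
\]
We split the terms into three groups.
\begin{itemize}
\item \emph{Fast terms}, $\varrho_j>1000$. For $n\ge n_0$, each is at most $e^{-\Lambda}$ in modulus.
\item \emph{Slow terms}, $\varrho_j<1/R$. By (A2), they satisfy
\[
\textstyle\sum\log^+|b_j|\le\Lambda\sum\varrho_j^\kappa\le Ca^{3/4}R^{-\kappa}\Lambda=Ca^{-1/4}\Lambda.
\]
By Lemma~\ref{net}, their sum lies in one of $e^{o(\Lambda)}$ classes of diameter at most $1/N$.
\item \emph{Middle terms}, the rest, including the $i$-th. Their number is at most $K=Ca^{3/4}\log a$. For $n>n_1$, each is at most $e^{-\Lambda}$ in modulus. Denote their sum by $V_n$.
\end{itemize}
For middle terms $|z_j|\ge e^{-2000}$. As $q$ is odd, the map $y\mapsto y^q$ shrinks distances between such points by at most a constant factor. In particular the middle $z_j$ are $cN^{-3}$-separated.

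The \emph{code} of an exceptional triple consists of the number $a$, the class of the slow sum, the set of bad $n\in[n_0,n_1]$, and, for each such $n$, the one of $q$ equal arcs of $\R/\mathbb Z$ that contains $u_{r+qn}$. For given $a$, the last two items can be chosen in at most
\[
\sum_{l\le2q^{-1/4}\Lambda}\binom{n_1}{l}q^l\le\exp\big(Cq^{-1/4}\Lambda\log q\big)
\]
ways. So for each $\Lambda$ there are $e^{o(\Lambda)}$ codes.

Take two triples with the same $\Lambda$ and the same code, and mark the second by primes. Put $W_n=V_n-V_n'$. By the definition of the code and the bounds above, $\|W_n\|\le3q^{-1/8}$ for $n_0\le n\le n_1$, and $|W_n|\le3q^{-1/8}$ for $n>n_1$. The sequence $W_n$ is a combination of at most $2K$ geometric progressions, whose ratios have modulus between $e^{-2000}$ and $1$. The linear recurrence that it satisfies gives
\[
|W_n|\le C^K\max_{1\le l\le2K}|W_{n+l}|.
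\]
Since $K=o(\log q)$, we have $3C^Kq^{-1/8}<\frac12$. Downward induction now shows that $|W_n|=\|W_n\|\le3q^{-1/8}$ for all $n\ge n_0$.

Let $Q(z)=\sum Q_lz^l$ be the monic polynomial whose roots are the middle $z_j$, $j\ne i$, and all the middle $z_j'$. Then
\[
|b_iz_i^{n_0}Q(z_i)|=\Big|\sum_lQ_lW_{n_0+l}\Big|\le4^K.
\]
By separation, $|Q(z_i)|\ge(cN^{-3})^{2K}\min_j|z_i-z_j'|$, the minimum being over the middle terms. Hence $|y_i-y_j'|\le e^{-\Lambda/3}$ for some $j$.

For each code choose one triple, and take the intervals of length $e^{-\Lambda/4}$ centred at its coordinates $y'_j$. Let $E_\Lambda$ be the union of these $e^{o(\Lambda)}$ intervals. It contains $y_i$ for every exceptional triple with this $\Lambda$.
\end{proof}

We now bring in the $d_m$. Because $\by$ may depend on them, the estimate has to be uniform in $\by$. For an integer $T\ge N^\delta$, let $\mathcal U_T$ be the set of sequences $u$ that arise from admissible $\by$ avoiding $E$ and from $\bt$ with $\lceil T(\bt)\rceil=T$ and $|t_i|\ge\pi M\tau_i$ for some $i$. Put
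\[
H(u)=\sum_{m:\,d_m\le M}\sin^2(d_mu_m).
\]
For $d\in[1/M,M]$ we have $T(d\bt/\pi)\ge T(\bt)-Ck\ge T(\bt)/2$. Lemma~\ref{EK}, applied to $d\bt/\pi$, and the inequality $\sin^2\pi v\ge4\|v\|^2$ give $\sum_m\sin^2(du_m)\ge ST$. Using $e^{-v}\le1-v/2$ on $[0,1]$ and the independence of the $d_m$, we obtain
\[
\E\,e^{-H(u)}\le e^{-p_0ST/2},\qquad u\in\mathcal U_T.
\]
By Lemma~\ref{net}, $\mathcal U_T$ splits into at most $e^{3T}$ classes, on each of which $H$ varies by at most $M/N\le1$. Apply Markov's inequality to one representative of each class. For large $S$, we find that $H\ge4T$ on all of $\mathcal U_T$ outside an event of probability $e^{-T}$. So with probability at least $1-C/N$ this holds for all $T$, and in addition $\sum_md_me^{-m/N^2}\le N^3$.

Fix such a sequence $(d_m)$ and an admissible $\by$ avoiding $E$. The characteristic function $\varphi$ of $Y$ satisfies $|\varphi(\bt)|^2\le e^{-H(u)}$. The set $\{T(\bt)\le T\}$ has volume at most
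\[
e^{2T}\int_{\R^k}\prod_j\max(1,|t_j|)^{-2}\,d\bt=4^ke^{2T}.
\]
Summing over $T$, we get
\[
\int_{\{\max_i|t_i|/\tau_i\ge\pi M\}}|\varphi(\bt)|^2\,d\bt\le e^{-N^\delta}.
\]
In particular $Y$ has a density $P\in L^2$, which is supported in $[-N^3,N^3]^k$.

Fix a Schwartz function on $\R$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on $[-\pi M,\pi M]$. Rescale it to width $1/\tau_i$, keeping its integral, and let $P_1$ be its convolution with $P$ in the $i$-th variable. Then
\[
\|P_1-P_1(\cdot-ve_i)\|_{L^1}\le C\tau_i|v|,\qquad\|P-P_1\|_{L^2}^2\le e^{-N^\delta}.
\]
For $|v|\le N^3$, both $P$ and its translate are supported in $[-2N^3,2N^3]^k$. The Cauchy--Schwarz inequality on this cube gives
\[
\|P-P(\cdot-ve_i)\|_{L^1}\le C\tau_i|v|+2(4N^3)^{k/2}e^{-N^\delta/2}\le C\tau_i|v|+N^{-1}.
\]
For $|v|>N^3$ the bound is trivial, since $\tau_i\ge1/N$. This proves Proposition~\ref{lin}, and with it Theorem~\ref{TVthm}.

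\section{Proofs of Theorem~\ref{coup} and the corollaries}
Goldstein's maximal coupling theorem~\cite{Go}, see also~\cite[Chapter 4]{Th}, states that two random sequences $(X_m)$, $(X_m')$ in a Polish space can be coupled so that, for all $S$ simultaneously,
\[
\P(X_m\ne X_m'\text{ for some }m\ge S)=\dtv\big((X_m)_{m\ge S},(X_m')_{m\ge S}\big).
\]
Apply it to the configurations of real zeros of $f$ and $g$ in $\{m\le|s|<m+1\}$, $m\ge0$, and use~\eqref{goal}. Then sample each series from its conditional law given its real zeros. This proves Theorem~\ref{coup}, and Corollary~\ref{tail} follows at once.

\begin{proof}[Proof of Corollary~\ref{corr}]
By Jensen's formula in the unit disc around $s_0=\pm(m+\frac12)$, $m\ge1$, the number of zeros of $f$ in $\pm[m,m+1]$ is at most
\[
C\log^+\max_{|s-s_0|\le1}|F(x(s))|+C\log^-|F(x(s_0))|.
\]
The maximum has mean at most $Ce^m$, and Lemma~\ref{ball} bounds all moments of the second term. So this number has $L^{2k}$-norm at most $C_km$. Consequently the numbers $\nu$ and $\nu'$ of zeros of $F$ and $\Gamma$ in $I_\varepsilon\setminus I_{\varepsilon'}$ have $L^{2k}$-norms at most $C_k\log^2(1/\varepsilon')$. In the coupling, the numbers of $k$-tuples in $B$ agree outside an event of probability $C\varepsilon^\alpha$, and they differ by at most $\nu^k+\nu'^k$. The Cauchy--Schwarz inequality completes the proof.
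\end{proof}

\begin{proof}[Proof of Corollary~\ref{poly}]
We may assume that $\varepsilon$ is small. Take $S=\lfloor\log(1/\varepsilon)\rfloor-1$. By~\eqref{Ew} and Theorem~\ref{coup}, with probability at least $1-C\varepsilon^\alpha$ the functions $f,g$ are regular, $Z(f)=Z(g)$, and $|\xi_j|,|\gamma_j|\le j$ for all $j\ge1/\varepsilon$.

By symmetry we may suppose that $G_n(x)=0$. The corresponding $s$ satisfies $S+1\le|s|\le\log n$, and $v=|x|^n\le e^{-\log^2n}$. On the interval $I=[s-1/n,s+1/n]$, the differences $F-G_n$ and $\Gamma-\Gamma_n$ are at most $Cn^2v$ in modulus. In particular $|f(s)|\le Cn^2v$, so regularity gives $|f'|\ge cn^{-\delta}$ on $I$. Hence $f$ has a zero $s'$ with $|s-s'|\le n^3v$. It is also a zero of $g$, so $|g'|\ge cn^{-\delta}$ on $I$ as well. Therefore $\Gamma_n$ changes sign between the points corresponding to $s'\pm n^3v$. Finally, $|dx/ds|\le1$ and $2n^3v\le v^{1/2}$.
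\end{proof}

\end{document}
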